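# Weighted Estimating Equations Trim Their Own Weights: Causal Inference on Missing Exposure under Extreme Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

When the exposure is missing at random, inverse probability weighting (IPW) multiplies two weights, and the product can be extreme even if neither factor is. Estimators based on weighted estimating equations (WEE) are reported to resist such weights without any trimming. We prove that they do trim, and we identify the rule. Take a linear or logistic outcome model, possibly misspecified, with $p\le n^{1-a}$ regressors, and weights with only $1+a$ moments. The WEE estimator then behaves as an average of independent terms in which every weighted residual is softly capped at a level of order $n/p$. For weights with tail index $\kappa\in(1,2)$, this yields a phase transition at $p=n^{1-1/\kappa}$. Below it, WEE has the same stable limit as the usual doubly robust estimator. Above it, WEE is asymptotically normal and far less variable, but its bias can exceed its standard error by a power of $n$. Coverage can then tend to zero although all working models are correct. Least squares with a correct outcome model and outcome-free weights escapes this bias. Finally, no estimator that relies only on correct weights has a better order of trade-off between bias and variance.

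## 1 Introduction

A causal analysis with a partly missing exposure must adjust for both missingness and confounding. Doubly and triply robust estimators for this problem [2–4] weight each complete exposed case by the inverse of a product: the probability of being observed times the propensity score (PS). A few very large weights can then dominate the analysis.

Our motivation is a finding of Shi, Zhu and Dubin [1]. Following the weighted least squares estimator of [5, 6], they put both weights into the fit of the outcome model and then average the fitted values. In their simulation with all models correct, this IPW-WEE estimator had empirical standard error 0.60, against 1.39 for the doubly robust estimator IPW-DR. No cut-off had to be chosen. The existing explanations of such behavior are that regression estimators are bounded [6] and that their implied weights balance the covariates [7]. Neither says how much stability is gained or what it costs.

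Extreme weights are better understood for other estimators. They can destroy the root-$n$ rate [8] and give IPW and doubly robust estimators stable limits [9, 10]; see also [12]. Normality can be restored by explicit trimming [9, 11], and harmonic or logarithmic transformations of the weights give good concentration [13, 14]. In all of these methods the analyst chooses the trimming rule.

A separate literature lets the number $p$ of regressors grow. The usual linear expansion of an M-estimator needs roughly $p^2\ll n$ [15]. Beyond this a bias appears [16], which has been corrected up to about $p=n^{2/3}$ [17, 18], and further for linear adjustment in randomized experiments [19]. Leave-one-out analyses reach $p\asymp n$ for Gaussian or similarly structured designs [20–22]. To our knowledge, none of these results describes a weighted fit whose weights have infinite variance.

We show that the two subjects meet in WEE. A heavily weighted observation pulls the fit toward itself and thereby shrinks its own residual. Theorem 1 turns this into a linear expansion with an explicit, self-trimmed influence function. It holds for $p$ almost as large as $n$, without Gaussianity or a correct outcome model, and the weights may depend on the outcome. Theorem 2 derives the limit laws and the phase transition. Theorem 3 gives a lower bound for all estimators.

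The scalar leave-one-out equation that we use comes from [20–22], and the control of the logistic Hessian comes from [23]. The new step is to show that the total effect of one observation on the estimator has a simple limit, even when its weight is far above $n/p$. The Efron–Stein inequality then replaces all higher-order expansions.

Section 2 gives the notation and conditions. Section 3 presents the expansion, and Section 4 treats extreme weights. Section 5 works out an example with three correct logistic models, and Section 6 is a discussion. Proofs are in the supporting material.

## 2 Notations and Models

### 2.1 Notations and Causal Framework

We observe $n$ independent copies of $(X,R,(1-R)A,Y)$. Here $X$ contains the covariates, $A$ is a binary exposure, $R=1$ means that $A$ is missing, and $Y=AY^1+(1-A)Y^0$. Put $\pi(X,Y)=P(R=0\mid X,Y)$ and $e(X)=P(A=1\mid X)$. We assume:

1. Ignorability: $(Y^1,Y^0)\perp A\mid X$.
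2. Positivity: $\pi>0$ and $0<e<1$, with no uniform bound.
3. Missing at random (MAR): $R\perp A\mid X,Y$.

We study $\tau_1=E(Y^1)$. The mean $\tau_0=E(Y^0)$ is treated in the same way, and the causal odds ratio is a smooth function of the pair. Sample averages are written $\mathbb P_n$.

### 2.2 Identification

Define the missingness weight and the joint weight by

$$Q=\frac{1-R}{\pi(X,Y)},\qquad W=\frac{(1-R)A}{\pi(X,Y)\,e(X)}.$$

Given $(X,Y^1)$, the event $W>0$ has probability $\pi(X,Y^1)e(X)$. Hence

$$E(W\mid X,Y^1)=1,\qquad E(Q\mid X)=1,\qquad Y=Y^1\text{ and }Q\le W\text{ on }\{W>0\}. \tag{1}$$

In particular, $\tau_1=E(WY)$. Theorems 1 and 2 use the weights only through (1). They therefore also cover the choice $Q\equiv1$, as in [5].

### 2.3 Models

The working outcome model for the exposed is $G(\phi^T\beta)$, where $\phi=\phi(X)\in\mathbb R^p$ has first entry 1. The function $G$ is the expit or the identity. Our estimator is invariant under linear changes of $\phi$, so we take $E\phi\phi^T=I$. Define $\beta^*$ and related quantities by

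$$E[\phi\{Y^1-G(\phi^T\beta^*)\}]=0,\quad \eta=\phi^T\beta^*,\quad H_*=E\{G'(\eta)\phi\phi^T\},\quad K=\phi^TH_*^{-1}\phi .$$

Thus $K$ is the population leverage. The outcome model need not be correct.

An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-N})$ for every $N$. Following [25], $U\prec V$, or $U=O_\prec(V)$, means that $|U|\le n^\epsilon V$ w.o.p. for every $\epsilon>0$.

The distribution may change with $n$. For constants $a\in(0,1]$ and $C_1,C_2,\dots$, we assume:

- **(C1)** $p\le n^{1-a}$, $\;p/\|\phi\|^2\prec1$, and $E|u^T\phi|^k\le C_k$ for all unit vectors $u$ and all $k$.
- **(C2)** $\beta^*$ exists and $\|\beta^*\|\le C_1$. For the expit, $Y^1\in[0,1]$. For the identity, $E|Y^1|^k\le C_k$ for all $k$.
- **(C3)** $EW^{1+a}\le C_1$ and $EQ^{2+a}\le C_1$.

By Rosenthal's inequality, (C1) holds when $p\le n^{1-a}$ and the standardized covariates are independent with bounded moments. Independence is not required. Condition (C3) allows $W$ to have infinite variance.

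## 3 IPW Estimators

### 3.1 Review of Two IPW Estimators

The oracle version of IPW-DR, which is given $\beta^*$, is $\mathbb P_n\varphi_0$ with

$$\varphi_0=QG(\eta)+W\{Y-G(\eta)\},\qquad E\varphi_0=\tau_1 .$$

The IPW-WEE estimator of [1] is defined in two steps:

$$\mathbb P_n\,W\phi\{Y-G(\phi^T\hat\beta)\}=0,\qquad \hat\tau_1=\mathbb P_n\,QG(\phi^T\hat\beta). \tag{2}$$

Write $\hat\eta=\phi^T\hat\beta$ and $\hat\varphi=QG(\hat\eta)+W\{Y-G(\hat\eta)\}$. The intercept equation gives $\hat\tau_1=\mathbb P_n\hat\varphi$, as observed in [1, 6]. The usual standard error is $\hat\sigma$, where $\hat\sigma^2=n^{-1}\mathbb P_n(\hat\varphi-\hat\tau_1)^2$.

### 3.2 Self-Trimming of the IPW-WEE Estimator

For each individual, define $\zeta$ and $\varphi$ by

$$\zeta=W\{Y-G(\eta+K\zeta/n)\},\qquad \varphi=Q\,G(\eta+K\zeta/n)+\zeta. \tag{3}$$

The first equation has a unique solution because $G$ is increasing. For the identity,

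$$\zeta=\frac{W}{1+KW/n}\,(Y-\eta),$$

so the weight is capped at $n/K$. For the expit, $|\zeta|$ grows at most logarithmically in $W$ beyond that level. These resemble the transformations imposed by hand in [13] and [14], respectively.

Let $b$ be any sequence with $n^{1/2}\le b\le n^{1-a/4}$ and $nP(W>b)\to0$. The choice $b=n^{1-a/4}$ always qualifies. Put

$$M=\min(b,n/p),\qquad s_n^2=\frac{E\min(W,M)^2}{n},\qquad T_n=E\{W\min(1,W/M)\}.$$

These are the natural orders of the variance and the bias when weights are trimmed at $M$.

**Theorem 1.** *Assume (1) and (C1)–(C3). With probability tending to one, (2) has a unique solution. There are $c>0$, depending only on $a$, and non-random numbers $r_n=O(n^{-c}T_n)$ such that*

$$\hat\tau_1=\mathbb P_n\varphi+r_n+O_P(n^{-c}s_n),\qquad \mathbb P_n(\hat\varphi-\varphi)^2=O_P(n^{1-2c}s_n^2).$$

*Suppose also that $G$ is the identity, $E(Y^1\mid X)=\eta$, and $(W,Q)\perp Y^1\mid X$. Then $E\varphi=\tau_1$ and one can take $r_n=0$.*

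The random remainder is small compared with $s_n$ even when the bias is much larger than $s_n$. This is what allows us to find limit laws on both sides of the transition. The next result covers estimated weights.

**Proposition 1.** *Under the same conditions, replace $W_i,Q_i$ by $W_i(1+\epsilon_i),Q_i(1+\epsilon_i')$. Suppose that $\max_i(|\epsilon_i|+|\epsilon_i'|)=O_P(n^{-1/2+\epsilon})$ for every $\epsilon>0$. Then $\hat\tau_1$ changes by $O_P(n^{-1/2+\epsilon}+n^{-c}s_n)$ for every $\epsilon>0$.*

The hypothesis holds for correct logistic missingness and PS models of fixed dimension, if their coefficients are estimated at the root-$n$ rate and their regressors have all moments. The reason is that $\log(1+\exp u)$ is Lipschitz.

### 3.3 Moderate Weights

**Corollary 1.** *If, in addition, every moment of $W$ is bounded, then for non-random $r_n'=O(n^{-c}p/n)$,*

$$\hat\tau_1=\mathbb P_n\varphi_0-\frac1nE\big[(W-Q)WK\,G'(\eta)\{Y-G(\eta)\}\big]+r_n'+O_P(n^{-1/2-c}).$$

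With the weights of Section 2.2 and a correct logistic model $\mu=G(\eta)$ for a binary outcome, this expectation equals

$$E\left[K\mu^2(1-\mu)^2\,\frac{1-e}{e}\left\{\frac1{\pi(X,1)}-\frac1{\pi(X,0)}\right\}\right].$$

For Gaussian covariates and logistic models with bounded coefficient norms, as in [1], it has exact order $p$ whenever the outcome has a fixed nonzero coefficient in the missingness model. Root-$n$ inference then fails for $p\gg\sqrt n$, although the outcome model is correct.

## 4 Extreme Weights

### 4.1 Three Limit Laws

Let $\xi=(\eta,Y^1)$ for the expit and $\xi=Y^1-\eta$ for the identity. We add a tail condition.

- **(C4)** The law of $(W,\xi)$ does not depend on $n$. For some $\kappa\in(1,2)$, the measures $t^\kappa P(W>t,\xi\in\cdot)$ converge weakly to a finite measure $\nu$ as $t\to\infty$, and $\sup_{t>0}t^\kappa E[(1+\|\xi\|^4)1\{W>t\}]<\infty$. Also, $K=\bar k\,p+O_\prec(\sqrt p)$ for a constant $\bar k>0$.

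Let $z=z(t,\xi)$ solve $z=t\{Y^1-G(\eta+z)\}$, and put $g(t,\xi)=G(\eta+z)-G(\eta)$. With $\Lambda(dt,d\xi)=\kappa t^{-\kappa-1}dt\,\nu(d\xi)$ on $t>0$, define

$$\mathsf B=\int t\,g\,d\Lambda,\qquad \mathsf V=\int z^2\,d\Lambda,\qquad \delta=\bar k\,p/n,\qquad \lambda_n=\delta n^{1/\kappa}.$$

Both integrals are finite. Up to a constant, $\lambda_n$ is the ratio of the largest weight in the sample to the cap.

**Theorem 2.** *Assume (1), (C1)–(C4) and $\mathsf V>0$.*

*(i) If $\lambda_n\to0$, then $\hat\tau_1-\mathbb P_n\varphi_0=o_P(n^{1/\kappa-1})$, and $n^{1-1/\kappa}(\hat\tau_1-\tau_1)$ converges to a nondegenerate $\kappa$-stable law with mean zero.*

*(ii) If $\lambda_n\to\lambda\in(0,\infty)$, then $n^{1-1/\kappa}(\hat\tau_1-\tau_1)$ converges to the law with characteristic function*

$$u\mapsto\exp\Big\{-iu\mathsf B\lambda^{\kappa-1}+\lambda^\kappa\int\big(\exp(iuz/\lambda)-1-iuz/\lambda\big)\,d\Lambda\Big\}.$$

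*(iii) If $\lambda_n\to\infty$, put $\sigma_n^2=\mathsf V\delta^{\kappa-2}/n$. There are non-random $B_n=-\{\mathsf B+o(1)\}\delta^{\kappa-1}$ such that*

$$\frac{\hat\tau_1-\tau_1-B_n}{\sigma_n}\Rightarrow N(0,1),\qquad \frac{\hat\sigma}{\sigma_n}\xrightarrow{p}1 .$$

*In the least squares case of Theorem 1, one can take $B_n=0$.*

Both $n^{1/\kappa-1}$ and $\sigma_n$ exceed $n^{-1/2}$ by a power of $n$. The three limit laws therefore also hold with estimated weights as in Proposition 1.

**Table 1.** Limit of IPW-WEE. Scale and bias are in units of $n^{1/\kappa-1}$, the scale of oracle IPW-DR.

| Number of regressors | Limit law | Scale | Bias |
|---|---|---|---|
| $p\ll n^{1-1/\kappa}$ | stable, as for IPW-DR | order 1 | negligible |
| $p\asymp n^{1-1/\kappa}$ | infinitely divisible, finite variance | $\mathsf V^{1/2}\lambda^{\kappa/2-1}$ | $-\mathsf B\lambda^{\kappa-1}$ |
| $p\gg n^{1-1/\kappa}$ | normal | $\mathsf V^{1/2}\lambda_n^{\kappa/2-1}\to0$ | $-\{\mathsf B+o(1)\}\lambda_n^{\kappa-1}$ |

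In summary, WEE has a smaller order of variability than IPW-DR exactly in regime (iii). If $\mathsf B\ne0$, the ratio of its bias to its standard error then grows like $\lambda_n^{\kappa/2}$. The Wald interval has the right width, but its coverage tends to zero.

In the least squares case, WEE instead improves the rate of IPW-DR and the Wald interval is valid. This case requires weights that do not depend on the outcome, which can be arranged when $\pi_-(X)=\inf_y\pi(X,y)>0$. Keep each complete case with probability $\pi_-(X)/\pi(X,Y)$, use $\pi_-$ in place of $\pi$, and take $Q\equiv1$.

### 4.2 A Lower Bound for All Estimators

One might hope that the incomplete cases could be used to separate the two weights. The next result rules this out when only the weights are trusted. Its proof is a Cramér–Rao argument of the kind used in [24].

**Theorem 3.** *Let $Y$ be binary. Fix the law of $X$ and the functions $\pi$ and $e$, all known to the analyst. For any $L>0$, let*

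$$q_L=P\{e(X)\le1/2,\ e(X)\max_y\pi(X,y)\le1/L\}.$$

*Suppose that an estimator of $\tau_1$ has variance at most $q_LL/(128n)$ for all outcome regressions with values in $[1/4,3/4]$. Then its absolute bias is at least $q_L/16$ for one of them.*

Suppose $q_L\asymp L^{1-\kappa}$, as in Section 5. Taking $L$ to be a large multiple of $1/\delta$ shows that a uniform standard error $O(\sigma_n)$ forces a worst-case bias of order at least $\delta^{\kappa-1}$. These are the orders of the scale and bias in Theorem 2(iii). Taking $L=n^{1/\kappa}$ shows that no estimator has worst-case root mean squared error of smaller order than $n^{1/\kappa-1}$.

## 5 Example

### 5.1 Model Setting

We modify the design of [1] by giving one covariate an exponential tail and letting $p\ge4$ grow. Let $X_1$ be standard exponential and $X_2,\dots,X_{p-1}$ standard normal, all independent. With fixed coefficients, the models are:

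- PS model: $\operatorname{logit}e(X)=\alpha_0-\alpha_1X_1+\alpha_2X_2$.
- Missingness model: $\operatorname{logit}P(R=1\mid X,Y)=\gamma_0+\gamma_1X_1+\gamma_2X_2+\gamma_yY$.
- Outcome model: $\operatorname{logit}P(Y=1\mid A,X)=\beta_0+\beta_AA+\beta_2X_2+\beta_3(X_3+\dots+X_{p-1})/\sqrt{p-3}$.

The analyst uses all covariates in the outcome model. Take $\alpha_1,\gamma_1\in(0,1)$ with $\omega=\alpha_1+\gamma_1>1$. Each weight alone then has finite variance, but their product does not.

### 5.2 Behavior of the IPW-WEE Estimator

Let $U=(X_2,\dots,X_{p-1},Y^1)$, which is independent of $X_1$, and let $w=1/\{\pi(X,Y^1)e(X)\}$. As $X_1\to\infty$, we have $w\sim h\exp(\omega X_1)$, where

$$h=\exp\{\gamma_0-\alpha_0+(\gamma_2-\alpha_2)X_2+\gamma_yY^1\}.$$

Integrating over $X_1$ gives, with $\kappa=1+1/\omega$,

$$t^\kappa P(W>t\mid U)=t^\kappa E(w^{-1}1\{w>t\}\mid U)\longrightarrow \frac{h^{\kappa-1}}{1+\omega}.$$

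The left side is at most $\bar h^{\kappa-1}$, where $\bar h$ is the value of $w$ at $X_1=0$, and $\bar h$ has all moments. Dominated convergence gives the tail part of (C4).

By rotation invariance, $H_*$ acts as $EG'(\eta)$ times the identity on $p-4$ Gaussian directions. Thus $K=\chi^2_{p-4}/EG'(\eta)+O_\prec(1)$. Conditions (C1)–(C4) therefore hold for $p\le n^{1-a}$ and small $a$, and $\mathsf V>0$.

The function $g$ is positive when $Y^1=1$ and negative when $Y^1=0$. Hence

$$\mathsf B=c_1\exp\{(\kappa-1)\gamma_y\}-c_2,$$

where $c_1,c_2>0$ do not depend on $\gamma_y$. So, **for every value of $\gamma_y$ except one, the coverage of the Wald interval tends to zero when $p\gg n^{1-1/\kappa}$, although all three models are correct.** For instance, $\alpha_1=\gamma_1=3/4$ gives $\kappa=5/3$ and the threshold $n^{2/5}$.

The weights for the unexposed have a bounded moment of some order above two. Theorem 1 then gives $\hat\tau_0-\tau_0=O_P\{n^\epsilon(n^{-1/2}+p/n)\}$, which is negligible beside $B_n$. The log causal odds ratio therefore inherits the bias $B_n/\{\tau_1(1-\tau_1)\}$.

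## 6 Discussion

WEE does not remove the choice of a trimming level. It makes the choice through the number of regressors. The resulting trade-off has the best possible order if the outcome model is arbitrary. However, logistic WEE can pay the full trimming bias even when that model is correct, because the implicit trimming depends on the outcome. When weights are extreme and regressors are many, an explicit rule based on covariates alone, with predictions made out of sample as in [11], is therefore safer.

Our results have limits. They assume correct weights, and they do not cover the triply robust WEE of [1] or the regime $p\asymp n$. The bias is identified only to first order. For fixed $p$, our theorems show no first-order advantage of WEE. The gains in the simulations of [1] are consistent with (3) acting on the few largest weights in a finite sample, but we have not proved that explanation.

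# Supporting Material

## S.1 Preliminaries

The exponent $c>0$ depends only on $a$ and may decrease from line to line. We write $Y$ for $Y^1$, which is harmless by (1). Let $\|\cdot\|_1$ be the nuclear norm and $\|u\|_H^2=u^THu$.

The relation $\prec$ is preserved by sums, products and maxima over the sample. If $U\prec V$ and $EU^2$ is polynomially bounded in $n$, then $E|U|\le n^\epsilon EV+O(n^{-N})$ for all $\epsilon,N>0$.

Since $M\ge n^{a/2}$, condition (C3) and the definitions give, for large $n$,

$$T_n\le n^{-c},\qquad ps_n^2\le T_n,\qquad s_n\ge n^{-1/2}/2. \tag{S.1}$$

The last bound follows from $E\min(W,M)\ge1-T_n$.

Equation (2) minimizes $\mathcal L(\beta)=\mathbb P_nW\ell(Y,\phi^T\beta)$, where $\ell(y,t)$ is $(y-t)^2/2$ or $\log(1+\exp t)-yt$. Both losses are convex and nonnegative. Both choices of $G$ satisfy $0<G'\le1$ and $|G''|,|G'''|\le G'$. Consequently, for $|u|\le1$,

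$$G'(t+u)\ge G'(t)/3,\qquad |G(t+u)-G(t)-G'(t)u|\le2G'(t)u^2. \tag{S.2}$$

**Truncation.** In S.1–S.4, the original weights are called $W^\circ,Q^\circ$, and

$$W=\min(W^\circ,b),\qquad Q=\min(Q^\circ,n^{1/2-a/8}),\qquad D=Q-W.$$

By (C3) and the choice of $b$, no sampled weight is altered, with probability tending to one. We still have $Q\le W$ when $W>0$. For $1\le L\le n^{a/4}$, write $W^L=W1\{W\le L\}$ and $Q^L=Q1\{Q\le L\}$.

We use five facts.

**(F1)** If a vector $u$ and a symmetric matrix $B$ are independent of $\phi_i$, then $u^T\phi_i\prec\|u\|$ and $\phi_i^TB\phi_i\prec\|B\|_1$. This is Markov's inequality, applied in the second case to each eigenvector. In particular, $\|\phi_i\|^2\prec p$ and $\eta_i\prec1$. Also $Y_i\prec1$.

**(F2)** $\|\mathbb P_n\phi\phi^T\|\prec1$. Indeed, suppose independent positive semidefinite $p\times p$ matrices have norms at most $\varrho$, and their sum has mean of norm at most $n$. The matrix Chernoff bound [26] says that the sum has norm above $6n$ with probability at most $p2^{-6n/\varrho}$. Apply this with $\varrho=n^{a/2}p$, after discarding larger terms by (F1).

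**(F3)** $\mathbb P_n(W1\{W>L\}+Q^21\{Q>L\})\prec L^{-a}$. The summands have mean $O(L^{-a})$ and are at most $2n^{1-a/4}$, so this is Bernstein's inequality. In particular, $\mathbb P_nW+\mathbb P_nQ^2\prec1$.

**(F4)** If all moments of $f$ are bounded, then $E\{(W^\circ-W^L+Q^\circ-Q^L)|f|\}\le CL^{-a/2}$, by Hölder's inequality.

**(F5)** If $f$ takes values in a Euclidean space, $\|f\|\prec B$ for a non-random $B\ge1$, and $E\|f\|^2$ is polynomially bounded, then $\|\mathbb P_nf-Ef\|\prec B/\sqrt n$. This is the bounded differences inequality [27], applied after truncating at $n^\epsilon B$.

**Lemma 1.** *Let $z$ solve $z=w\{y-G(\eta+\theta z)\}$, where $w\ge0$ and $\theta>0$, and $y\in[0,1]$ for the expit. Then $G(\eta+\theta z)$ lies between $G(\eta)$ and $y$, and*

$$|z|\le w|y-G(\eta)|,\qquad \theta|z|\le1+|y|+|\eta|+\log(1+\theta w),$$

$$|\partial z/\partial\eta|\le\min(w,1/\theta),\qquad |\partial z/\partial\log\theta|\le|z|.$$

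*Proof.* Monotonicity shows that $z$ has the sign of $y-G(\eta)$. This gives the first assertion and the first bound. For the identity, $\theta|z|\le|y-\eta|$. For the expit, $|z|\le w\exp(|\eta|-\theta|z|)$, which gives the second bound. Implicit differentiation gives $\partial z/\partial\eta=-wG'/(1+\theta wG')$ and $\partial z/\partial\log\theta=\theta z\,\partial z/\partial\eta$. ∎

## S.2 Properties of the Weighted Fit

**Lemma 2.** *Fit the model to all observations, or to all but one. W.o.p. the loss has a unique minimizer $\tilde\beta$. Put $\tilde\eta_j=\phi_j^T\tilde\beta$ and, summing over the observations used,*

$$H=\frac1n\sum_j W_jG'(\tilde\eta_j)\phi_j\phi_j^T,\quad v=\frac1n\sum_j D_jG'(\tilde\eta_j)\phi_j,\quad J=\frac1n\sum_j D_jG''(\tilde\eta_j)\phi_j\phi_j^T .$$

*For a constant $c_0>0$, we have $H_*\succeq c_0I$ and, w.o.p., $H\succeq c_0I$. Moreover,*

$$\|\tilde\beta-\beta^*\|+\|v\|_{H^{-1}}\prec n^{-c},\qquad \|H-H_*\|_1+\|J\|_1\prec pn^{-c}.$$

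*Proof.* We treat the full sample. Omitting an observation only changes $n$ to $n-1$.

*Step 1: curvature.* Let $\|\beta-\beta^*\|\le1$ and $\|u\|=1$. By (C1), $E[(u^T\phi)^21\{|\phi^T\beta|>C\}]\le1/2$ for a large constant $C$. Thus $E\{G'(\phi^T\beta)(u^T\phi)^2\}\ge4c_0$ for some $c_0>0$.

By (1) and (F4), there is a constant $L_0$ for which

$$W^{L_0}G'(\phi^T\beta)\min\{(u^T\phi)^2,L_0\}$$

has mean at least $2c_0$. This variable is bounded, and it is Lipschitz in $(\beta,u)$ with constant $C\|\phi\|^2$. Apply Hoeffding's inequality on a net of mesh $n^{-2}$ and size $\exp(Cp\log n)$. W.o.p., for all such $\beta$,

$$\mathbb P_nW^{L_0}G'(\phi^T\beta)\phi\phi^T\succeq c_0I .$$

*Step 2: consistency.* Take $L=n^{a/4}$ and split $\mathcal L$ into the parts with weights $W^L$ and $W-W^L$.

The first part is $c_0$-strongly convex on the unit ball around $\beta^*$. Its gradient at $\beta^*$ has norm $\prec L^{-a/2}+L\sqrt{p/n}$, by (1), (F4) and (F5). The second part is nonnegative everywhere, and at $\beta^*$ it is $\prec L^{-a}$ by (F3). Hence, for $r=\|\beta-\beta^*\|\le1$,

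$$\mathcal L(\beta)-\mathcal L(\beta^*)\ge c_0r^2/2-O_\prec(n^{-a^2/8})\,r-O_\prec(n^{-a^2/4}).$$

Convexity gives existence and $\|\tilde\beta-\beta^*\|\prec n^{-a^2/8}$. Step 1 gives uniqueness and $H\succeq c_0I$.

*Step 3: the matrices.* Now take $L=n^{a^2/16}$, $V\in\{W,Q\}$ and $F\in\{G',G''\}$. We pass from $\mathbb P_nVF(\tilde\eta)\phi\phi^T$ to $EF(\eta)\phi\phi^T$ in four moves. Their costs in nuclear norm are:

- Replacing $V$ by $V^L$ costs $\prec pL^{-a}$, by (F3).
- Replacing $\tilde\eta$ by $\eta$ costs $\prec pL\|\tilde\beta-\beta^*\|$, by (F2).
- Replacing $\mathbb P_n$ by $E$ costs $\prec pL\sqrt{p/n}$, by (F5) and $\|B\|_1\le\sqrt p\,\|B\|_{\mathrm F}$.
- Replacing $V^L$ by $V^\circ$ costs $O(pL^{-a/2})$, by (F4).

The weight $V^\circ$ then drops out by (1). Each cost is $\prec pn^{-c}$. This proves the bound for $H$ and, by subtraction, the bound for $J$.

*Step 4: the vector.* For $\|u\|_H\le1$, make the same four moves from $\mathbb P_nVG'(\tilde\eta)u^T\phi$ to $EG'(\eta)u^T\phi$.

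For $V=W$, the Cauchy–Schwarz inequality bounds the first cost by $\{\mathbb P_n(W-W^L)\}^{1/2}\|u\|_H$. For $V=Q$, it bounds the first cost by $\{\mathbb P_n(Q-Q^L)^2\,\mathbb P_n(u^T\phi)^2\}^{1/2}$. Both are $\prec L^{-a/2}$.

Since $\|u\|\le c_0^{-1/2}$, the other costs are $\prec L\|\tilde\beta-\beta^*\|$, $L\sqrt{p/n}$ and $L^{-a/2}$, uniformly in $u$. Subtracting the two cases bounds $u^Tv$. ∎

## S.3 The Effect of One Observation

Fix $i$, and let $\tilde\beta,H,v,J$ be as in Lemma 2 with observation $i$ omitted. They are independent of that observation. Put $\tilde\eta_j=\phi_j^T\tilde\beta$ for every $j$, and

$$m=\min(W_i,n/p),\qquad \tilde\tau_1=\frac1n\sum_{j\ne i}\{W_jY_j+D_jG(\tilde\eta_j)\}.$$

**Lemma 3.** *We have $\tilde\eta_i-\eta_i\prec n^{-c}$, $\;|\zeta_i|+|W_i\{Y_i-G(\hat\eta_i)\}|\prec m$, and*

$$\hat\eta_i-\tilde\eta_i-K_i\zeta_i/n\prec n^{-c}pm/n, \tag{S.3}$$

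$$\hat\varphi_i-\varphi_i\prec n^{-c}(m+Q_i), \tag{S.4}$$

$$n(\hat\tau_1-\tilde\tau_1)-\hat\varphi_i\prec n^{-c}m. \tag{S.5}$$

*Proof.* The first claim follows from (F1) and Lemma 2. If $W_i=0$, then $\hat\beta=\tilde\beta$ and the rest is immediate. Assume $W_i>0$.

*Step 1: a scalar approximation.* Let $k=\phi_i^TH^{-1}\phi_i$. Lemma 2 gives $\|H^{-1}-H_*^{-1}\|_1\prec pn^{-c}$, so $k-K_i\prec pn^{-c}$ by (F1). Since $c_0I\preceq H_*\preceq I$, condition (C1) gives $p\prec K_i\prec p$. Therefore $k/K_i-1\prec n^{-c}$.

Let $\tilde z$ solve $\tilde z=W_i\{Y_i-G(\tilde\eta_i+k\tilde z/n)\}$. Lemma 1 yields

$$|\tilde z|+|\zeta_i|\prec m,\qquad \tilde z-\zeta_i\prec n^{-c}m. \tag{S.6}$$

*Step 2: the change in the fit.* Set $\rho=m\sqrt p/n$. Because $mp\le n$ and $m\le b$,

$$\rho^2\le m/n\le n^{-a/4},\qquad \sqrt p\,\rho^2=(pm/n)\rho\le\rho. \tag{S.7}$$

Put $d_1=\tilde zH^{-1}\phi_i/n$. Then $\|d_1\|_H\prec\rho$. Applying (F1) to the vector $H^{-1}\phi_j$ gives $\phi_j^Td_1\prec\rho$ for all $j\ne i$.

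By the equations defining $\tilde\beta$ and $\tilde z$,

$$\nabla\mathcal L(\tilde\beta+d_1)=\frac1n\sum_{j\ne i}W_j\phi_j\{G(\tilde\eta_j+\phi_j^Td_1)-G(\tilde\eta_j)\}-Hd_1 .$$

The linear terms cancel. By (S.2) and the Cauchy–Schwarz inequality, the $H^{-1}$-norm of this gradient is at most $2\max_{j\ne i}|\phi_j^Td_1|\,\|d_1\|_H\prec\rho^2$.

Fix a small $\epsilon>0$ and consider the ellipsoid $\|d-d_1\|_H\le n^\epsilon\rho^2$. By (S.7) and $\|\phi_j\|_{H^{-1}}\prec\sqrt p$, w.o.p. all its points satisfy $\max_{j\ne i}|\phi_j^Td|\le1$. On it, $\nabla^2\mathcal L(\tilde\beta+d)\succeq H/3$. The loss is thus larger on the boundary than at the center, so the minimizer lies inside.

Writing $d=\hat\beta-\tilde\beta=d_1+d_2$, we obtain

$$\|d_2\|_H\prec\rho^2,\qquad \max_j|\phi_j^Td_2|\prec(pm/n)\rho,\qquad \max_{j\ne i}|\phi_j^Td|\prec\rho. \tag{S.8}$$

Since $\phi_i^Td_1=k\tilde z/n$, this proves (S.3).

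*Step 3: the residual.* Let $\hat z=W_i\{Y_i-G(\hat\eta_i)\}$. Subtracting the two estimating equations gives

$$\frac{\hat z\,\phi_i}{n}=\frac1n\sum_{j\ne i}W_j\phi_j\{G(\hat\eta_j)-G(\tilde\eta_j)\}.$$

By (S.2) and (S.8), the right side differs from $Hd_1=\tilde z\phi_i/n$ by $O_\prec(\rho^2)$ in the $H^{-1}$-norm. As $\|\phi_i\|_{H^{-1}}^2=k$ and $p\prec k$, we get

$$\hat z-\tilde z\prec n\rho^2/\sqrt p=m\rho.$$

With (S.3) and (S.6), this proves $\hat z\prec m$ and (S.4).

*Step 4: the other observations.* Taylor's theorem gives

$$\hat\tau_1-\tilde\tau_1-\frac{\hat\varphi_i}n=\frac1n\sum_{j\ne i}D_j\{G(\hat\eta_j)-G(\tilde\eta_j)\}=v^Td_1+v^Td_2+\tfrac12d_1^TJd_1+\mathcal R,$$

where

$$|\mathcal R|\le\frac1n\sum_{j\ne i}|D_j|\Big\{G'(\tilde\eta_j)\big(|\phi_j^Td_1|+|\phi_j^Td_2|\big)|\phi_j^Td_2|+|\phi_j^Td|^3\Big\}.$$

For every vector $u$, the Cauchy–Schwarz inequality, (F2) and (F3) give

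$$\frac1n\sum_{j\ne i}|D_j|G'(\tilde\eta_j)|\phi_j^Tu|\prec\|u\|_H, \tag{S.9}$$

uniformly in $u$. Hence $\mathcal R\prec\rho^3$. Lemma 2 and (F1) bound the other three terms:

$$v^Td_1=\frac{\tilde z}{n}(H^{-1}v)^T\phi_i\prec n^{-c}\frac mn,\qquad v^Td_2\prec n^{-c}\rho^2,$$

$$d_1^TJd_1=\frac{\tilde z^2}{n^2}\,\phi_i^TH^{-1}JH^{-1}\phi_i\prec n^{-c}\rho^2 .$$

By (S.7), all four terms are $\prec n^{-c}m/n$. This is (S.5). ∎

## S.4 Proofs for Section 3

**Proof of Theorem 1.** To take expectations, redefine each fit as the minimum-norm minimizer of its loss over $\|\beta-\beta^*\|\le1$, and put $\hat\tau_1=\mathbb P_n\hat\varphi$. By Lemma 2, w.o.p. nothing changes. Each moment of the resulting quantities is polynomially bounded in $n$. Let $f=\hat\tau_1-\mathbb P_n\varphi$.

*Variance.* The Efron–Stein inequality [27] states that $\operatorname{Var}f\le\sum_iE(f-f_i)^2$ for any functions $f_i$ that do not involve observation $i$. Take $f_i=\tilde\tau_1-n^{-1}\sum_{j\ne i}\varphi_j$. By (S.4) and (S.5),

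$$n(f-f_i)\prec n^{-c}(m+Q_i).$$

Now $Em^2=ns_n^2$, and $EQ^2=O(ns_n^2)$ by (S.1). After decreasing $c$, we get $\operatorname{Var}f=O(n^{-2c}s_n^2)$. The bound on $\mathbb P_n(\hat\varphi-\varphi)^2$ follows from (S.4) and Markov's inequality.

*Mean.* By exchangeability,

$$Ef=E(\hat\varphi_i-\varphi_i)=E[D_i\{G(\tilde\eta_i)-G(\eta_i)\}]+E(D_i\Xi),$$

where

$$\Xi=\{G(\hat\eta_i)-G(\tilde\eta_i)\}-\{G(\eta_i+K_i\zeta_i/n)-G(\eta_i)\}.$$

Since $|G'|,|G''|\le1$, Lemma 3 gives $\Xi\prec n^{-c}pm/n$. Also, $\Xi=0$ if $W_i=0$, and $|D_i|\le W_i$ otherwise. As $E(W_i\,pm/n)\le T_n$, the second term is $O(n^{-c}T_n+n^{-N})$.

For the first term, $D_i^\circ=Q_i^\circ-W_i^\circ$ has mean zero given $X_i$ and the other observations. We may therefore replace $D_i$ by $D_i-D_i^\circ$. We have

$$E|D_i-D_i^\circ|\le T_n+Cn^{-1/2},\qquad G(\tilde\eta_i)-G(\eta_i)\prec n^{-c}.$$

The exceptional event is negligible by (C3) and Hölder's inequality. Thus $Ef=O\{n^{-c}(T_n+s_n)\}$, which proves the expansion.

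*Least squares.* Condition on all $(X_j,W_j,Q_j)$. Then $\zeta_i$ has mean zero, with or without truncation. For the original weights this gives $E\varphi=E\eta=\tau_1$.

The weighted Gram matrix is fixed by the conditioning. Where it is at least $c_0I$, the unconstrained fit has conditional mean $\beta^*$ and polynomially bounded moments. This event holds w.o.p., and w.o.p. the two fits agree. Therefore

$$Ef=E\{D_i(\hat\eta_i-\eta_i-K_i\zeta_i/n)\}=O(n^{-N}). \qquad ∎$$

**Proof of Proposition 1.** Here $\lesssim$ denotes a bound up to $n^\epsilon$, for every $\epsilon>0$, with probability tending to one. Let $H,v$ be as in Lemma 2 for the full sample, and put $\hat z_j=W_j\{Y_j-G(\hat\eta_j)\}$.

By (F2) and Lemma 3, the gradient of the perturbed loss at $\hat\beta$ has norm

$$\lesssim n^{-1/2}(\mathbb P_n\hat z^2)^{1/2}\lesssim s_n.$$

Also, $\sqrt p\,s_n\le n^{-c}$ by (S.1). The ellipsoid argument of S.3 shows that the fit moves by a vector $d$ with $\|d\|_H\lesssim s_n$ and $\max_j|\phi_j^Td|\lesssim n^{-c}$.

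Write the new estimator in the augmented form of Section 3.1. All fitted values are $\lesssim1$ by Lemma 3. Removing the factors $1+\epsilon_j$ and $1+\epsilon_j'$ therefore costs $\lesssim n^{-1/2}$. The remaining difference from $\hat\tau_1$ is

$$\mathbb P_nD\{G(\hat\eta+\phi^Td)-G(\hat\eta)\}.$$

Its linear part is $v^Td\lesssim n^{-c}s_n$. The rest is also $\lesssim n^{-c}s_n$, by (S.2) and the full-sample form of (S.9). ∎

**Proof of Corollary 1.** Use the original weights and take $b=\sqrt n$. Then $s_n=O(n^{-1/2})$ and $T_n=O(p/n+n^{-1/2})$.

Put $\Gamma=G(\eta+K\zeta/n)-G(\eta)$, so that

$$\varphi-\varphi_0=(Q-W)\Gamma,\qquad \zeta=W\{Y-G(\eta)\}-W\Gamma. \tag{S.10}$$

Since $W\prec1$, we have $\Gamma\prec p/n$ and

$$\Gamma=G'(\eta)KW\{Y-G(\eta)\}/n+O_\prec(p^2/n^2).$$

This gives the stated mean of $\mathbb P_n(\varphi-\varphi_0)$. Its standard deviation is $O(n^{-1/2+\epsilon}p/n)$. Now apply Theorem 1. ∎

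## S.5 Proof of Theorem 2

From now on the weights are not truncated.

**Lemma 4.** *Let $x_n\to\infty$. Let $f_n(t,\xi)$ be functions, possibly random, with $|f_n|\le C(1+\|\xi\|^3)\min(t,t^2)$. Suppose that they converge to a continuous non-random $f$ on compact subsets of $\{t>0\}$, uniformly in the argument and the randomness. Then $x_n^\kappa Ef_n(W/x_n,\xi)\to\int f\,d\Lambda$.*

*Proof.* By (C4), the measures $x_n^\kappa P\{(W/x_n,\xi)\in\cdot\}$ converge weakly to $\Lambda$ on $\{t>\epsilon\}$ for each $\epsilon>0$. Integrating the tail bound in (C4) shows that the regions $t\le\epsilon$ and $t>1/\epsilon$ contribute at most $C\epsilon^{2-\kappa}$ and $C\epsilon^{\kappa-1}$. Between them, the region $\|\xi\|>r$ contributes at most $C_\epsilon/r$. Let $n\to\infty$, then $r\to\infty$, then $\epsilon\to0$. ∎

*The remainders.* Take $b=n^{1/\kappa}\log n$, decreasing $a$ if necessary. The tail bound gives $s_n^2=O(M^{2-\kappa}/n)$ and $T_n=O(M^{1-\kappa})$.

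In cases (i) and (ii), $s_n+T_n=O(n^{1/\kappa-1}\log n)$, so both remainders in Theorem 1 are negligible. In case (iii), eventually $M=n/p$, so $s_n=O(\sigma_n)$ and $r_n=o(\delta^{\kappa-1})$. It remains to study $\mathbb P_n\varphi$.

*Rescaling.* In cases (i) and (ii), put $x_n=n^{1/\kappa}$ and $\lambda=\lim\lambda_n$. In case (iii), put $x_n=1/\delta$ and $\lambda=1$.

By (C4), $\theta=x_nK/n$ lies w.o.p. within a non-random $o(1)$ of $\lambda$. Reset $\theta=\lambda$ on the exceptional event. With probability tending to one, this alters no sampled term.

With $t=W/x_n$, the variable $Z=\zeta/x_n$ solves $Z=t\{Y-G(\eta+\theta Z)\}$. Lemma 1, or the explicit solution for the identity, gives

$$|Z|\le C(1+\|\xi\|)t,\qquad |\Gamma|\le C(1+\|\xi\|)\min(1,t).$$

If $\lambda>0$, it also gives $|Z|\le C(1+\|\xi\|)\log(2+t)$.

The pair $(Z,\Gamma)$ converges locally uniformly in $(t,\xi)$. The limit is $(z(\lambda t,\xi)/\lambda,\,g(\lambda t,\xi))$ if $\lambda>0$, and $(t\{Y-G(\eta)\},0)$ if $\lambda=0$.

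*The mean.* By (S.10), $E\varphi-\tau_1=E(Q\Gamma)-E(W\Gamma)$. Lemma 4, applied to $t\Gamma$, gives

$$x_n^{\kappa-1}E(W\Gamma)\to\lambda^{\kappa-1}\mathsf B .$$

Applied to $\Gamma^2$, it gives $E|Q\Gamma|=O(x_n^{-\kappa/2})=o(x_n^{1-\kappa})$. When $\lambda=0$, applying it to $t|\Gamma|$ gives $E|\varphi-\varphi_0|=o(x_n^{1-\kappa})$. This is the equivalence in (i).

*The fluctuations.* The variable $\varphi-\zeta$ has a bounded second moment, by Lemma 1 and (C1)–(C3). Its centered average is $O_P(n^{-1/2})$, which is negligible in every case. Also, $E|\zeta|=O(1)$.

In cases (i) and (ii), we have $x_n^\kappa=n$ and $n/x_n^2\to0$. The logarithm of the characteristic function of $\sum_i(Z_i-EZ)$ is therefore

$$nE\{\exp(iuZ)-1-iuZ\}+o(1).$$

Lemma 4 and the substitution $t\mapsto t/\lambda$ give (ii). For $\lambda=0$, the limit is homogeneous of degree $\kappa$ in $u>0$, so the law is $\kappa$-stable with mean zero. It is nondegenerate because $\mathsf V>0$.

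In case (iii), Lemma 4 gives

$$E\zeta^2\sim\mathsf V\delta^{\kappa-2}\to\infty,\qquad E|\zeta|^3=O(\delta^{\kappa-3}).$$

The Lyapunov ratio is $O\{(n\delta^\kappa)^{-1/2}\}=O(\lambda_n^{-\kappa/2})\to0$. This proves the normal limit with $B_n=E\varphi-\tau_1+r_n$, which is zero in the least squares case.

Lyapunov's condition also gives $\mathbb P_n\zeta^2/E\zeta^2\to1$ in probability. The second bound of Theorem 1 then gives $\hat\sigma/\sigma_n\to1$ in probability. ∎

## S.6 Proof of Theorem 3

Let $S$ be the event that defines $q_L$. For $|\theta|\le1/4$, set

$$P_\theta(Y^1=1\mid X)=\tfrac12+\theta(1-e)1_S,\qquad P_\theta(Y^0=1\mid X)=\tfrac12-\theta e\,1_S .$$

Then $P_\theta(Y=1\mid X)=1/2$, so the incomplete cases carry no information about $\theta$. Summing over the four complete-case cells, the Fisher information given $X$ is at most

$$4\sum_y\pi(X,y)\{e(1-e)^2+(1-e)e^2\}1_S\le\frac8L\,1_S .$$

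The information in the sample is thus at most $8nq_L/L$.

Let $\hat t$ be the estimator. The likelihood ratio is a polynomial in $\theta$ with bounded coefficients, so we may differentiate under the expectation. The Cauchy–Schwarz inequality gives

$$\left|\frac{d}{d\theta}E_\theta\hat t\right|\le\left(\frac{q_LL}{128n}\cdot\frac{8nq_L}{L}\right)^{1/2}=\frac{q_L}4 .$$

On the other hand, $d\tau_1/d\theta=E\{(1-e)1_S\}\ge q_L/2$. The bias therefore changes by at least $q_L/8$ between $\theta=-1/4$ and $\theta=1/4$. At one of these endpoints its absolute value is at least $q_L/16$. ∎
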